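\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\I}[1]{\mathbf{1}_{#1}}
\newcommand{\QR}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\O}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On the approximability of switching linear regression\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switching linear regression is NP-hard, already with two modes, when the data dimension $d$ is part of the input. This paper studies what approximation can achieve in time polynomial in $d$. If the parameter vectors must be returned, we show that it is NP-hard to improve noticeably on the zero model, even on data fitted exactly by two modes and with any constant number of modes allowed. If only the $n$ predicted outputs are required, we show that the bounded-error problem has a polynomial-time approximation scheme for every fixed number of modes $n$. The algorithm is deterministic and online. For arbitrary regressors, arbitrary switching and arbitrary noise bounded by $\eta$, one of its $n$ predictions is within $(1+\epsilon)\eta$ of the output at all but polynomially many steps. For random noise with known moments, a variant predicts the noise-free output to any accuracy. No excitation, separation, dwell-time or general-position condition is needed.
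\end{abstract}

\section{Introduction}
\label{sec:intro}

A switching linear model with $n\geq 2$ modes relates a regression vector $\g x_i\in\QR^d$ to an output $y_i\in\QR$ by $y_i=\g w_{q_i}^T\g x_i+v_i$, where the mode $q_i\in[n]=\{1,\dots,n\}$ is hidden and $v_i$ is noise. In hybrid system identification, $\g x_i$ collects past inputs and outputs. Its distribution is then not under our control, and $d$ grows with the order of the system even if $n$ is small. We ask what can be guaranteed, for fixed $n$, by a Turing machine that runs in time polynomial with respect to (wrt.) $d$.

For $W=(\g w_1,\dots,\g w_n)$, let $r_i(W)=\min_{j\in[n]}|y_i-\g w_j^T\g x_i|$. Let $\ell$ be a loss function, strictly increasing on the nonnegative numbers, with $\ell(0)=0$.

\begin{problem}[Switching linear regression]\label{pb:fit}
Given $n$ and $\{(\g x_i,y_i)\}_{i=1}^N$, find $W$ that minimizes the average loss $\frac1N\sum_{i=1}^N\ell(r_i(W))$ or, in the bounded-error version, the maximal error $\max_{i\in[N]} r_i(W)$.
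\end{problem}

Both criteria are standard in identification \cite{Bemporad05,Lauer18}. Lauer \cite{Lauer16} proved that the average loss can be minimized in polynomial time for fixed $n$ and $d$ and data in general position, and that deciding whether two modes fit the data exactly is NP-hard (see also \cite{Yi14}). He concluded that an exact algorithm polynomial in the dimension is improbable, and proposed to look for approximation schemes.

Since the mode is hidden and arbitrary, what a model $W$ predicts at a new point $\g x$ is the unordered list $\{\g w_j^T\g x\}_{j=1}^n$, and both criteria depend on $W$ only through these lists. This point of view is developed in \cite{Ghosh22}. We keep the lists and drop the requirement that they come from linear functions.

\begin{problem}[Switching prediction]\label{pb:pred}
At each step $i=1,2,\dots$, receive $\g x_i$, output a list $L_i$ of at most $n$ rational numbers, and then receive $y_i$. The error at step $i$ is $e_i=\dist(y_i,L_i)$.
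\end{problem}

The guarantees that we know of for either problem are of three kinds. First, global methods for arbitrary data \cite{Lauer16,Lauer18,Ghosh22}, including the approximation algorithms for the maximal error \cite{Edwards05,Berger22}, take time exponential in $d$. Second, algorithms polynomial in $d$ exist for random regressors, typically Gaussian, either with random modes \cite{Chen20,DK20,MLR27} or through list-decodable regression \cite{KKK19,RY20}. Third, the algebraic method \cite{Vidal03} computes the $\binom{d+n}{n}$ coefficients of
\begin{equation}\label{eq:P}
 P(\g x,y)=\prod_{j=1}^n (y-\g w_j^T\g x)
\end{equation}
from the linear equations $P(\g x_i,y_i)=0$, which hold only without noise. Its extensions to noisy data lead to nonconvex problems \cite{Ozay15} or rely on random noise and sufficiently rich data \cite{Hojjatinia20,Gonzalez25}. The difficulty is that ``having a root near $y_i$'' is far from being a convex constraint. For instance, $(y+1)(y-M)$ and $(y-1)(y+M)$ both have a root within distance $1$ of the origin, but the roots of their average are $\pm\sqrt M$.

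We show in Sect.~\ref{sec:nphard} that Problem~\ref{pb:fit} has no approximation scheme, even with an additive error and extra modes, unless P${}={}$NP. Our main result, in Sect.~\ref{sec:poly}, is that Problem~\ref{pb:pred} does have one for the maximal error: with only $n$ predictions, one can come within a factor $1+\epsilon$ of the best $n$-mode model on arbitrary data, in time polynomial in $d$. To our knowledge, no algorithm polynomial in $d$ was known to achieve any constant factor, even for $n=2$. Sect.~\ref{sec:random} goes below the noise level when the noise is random. Gaps of this type between finding a model and predicting as well as it does go back to \cite{Pitt88}.

\section{NP-hardness of approximation}
\label{sec:nphard}

The reduction of \cite{Lauer16} rules out multiplicative approximations with two modes, but not additive ones or the use of more modes. Hardness within small constant factors is known for two related problems: minimizing the number of modes \cite{Amaldi02} and regression with hidden signs \cite{Huang20}. The next result rules out all these relaxations together.

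\begin{theorem}\label{thm:hard}
For every fixed $\delta\in(0,1)$, it is NP-hard to distinguish between the following two cases, for data with integer regressors and $y_i=1$ for all $i$:
\begin{enumerate}
\item[(a)] two linear modes fit all the points exactly;
\item[(b)] for every $\g w\in\R^d$, at most $\delta N$ points satisfy $\delta\leq|\g w^T\g x_i|\leq 2$.
\end{enumerate}
\end{theorem}

In case (b), any model with $n'<1/\delta$ modes has a maximal error of at least $1-\delta$ and an average loss of at least $(1-n'\delta)\,\ell(1-\delta)$. The zero model achieves $1$ and $\ell(1)$. Thus, for a continuous loss and any constant $n'$, it is NP-hard to remove any fixed fraction of the error of the zero model, even when two modes could remove all of it.

We reduce from the following problem, which is NP-hard for every fixed $\delta>0$ by a theorem of Holmerin \cite{Holmerin02} (see also \cite{Saket14}). A set of vertices is independent if it contains no edge.

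\begin{problem}[Gap hypergraph coloring]\label{pb:color}
Given a hypergraph on a vertex set $V$ whose edges have four vertices, distinguish the case where $V$ splits into two independent sets from the case where all independent sets have at most $\delta|V|/2$ vertices.
\end{problem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\g w$ have one coordinate $f_0$ and, for each edge $e$, a coordinate $f_{e,v}$ for three of the vertices $v\in e$. For the fourth vertex, define the linear form $f_{e,v}$ by
\begin{equation}\label{eq:edge}
 \sum_{v\in e}f_{e,v}=f_0 .
\end{equation}
For a vertex $v$ with incident edges $e_1,e_2,\dots$, let $F_v(z)=f_0+\sum_{k\geq1}f_{e_k,v}z^k$. Let $\Delta$ be the maximal degree of a vertex, and take the smallest integers $\Lambda>\max(2\Delta,6/\delta)$ and $S\geq 2(\Delta^2+2\Delta)/\delta$. For each $v\in V$ and $s\in[S]$, create a point with output $1$ and with the integer regressor $\g x_{v,s}$ defined by the identity $\g w^T\g x_{v,s}=F_v(\Lambda^s)$. This takes polynomial time, and $N=S|V|$.

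Suppose that $V$ splits into independent sets $V_1,V_2$. To define $\g w_j$, set $f_0=1$ and, in each edge $e$, set $f_{e,v}=1$ for one vertex $v\notin V_j$ and $f_{e,v}=0$ for the others. Then $F_v\equiv1$ for all $v\in V_j$, which gives (a).

Suppose now that all independent sets are small, and fix $\g w$. Call $(v,s)$ a hit if $\delta\leq|F_v(\Lambda^s)|\leq2$. For a given $v$, consider the absolute values of the at most $\Delta+1$ terms of $F_v(\Lambda^s)$. The ratio of two nonzero terms is monotone in $s$ and changes by a factor of at least $\Lambda$ at each step, so it lies in $(1/\Lambda,\Lambda)$ for at most two values of $s$. Hence, for all but $\Delta(\Delta+1)$ values of $s$, the largest term $T$ is at least $\Lambda$ times each of the others. In that case $T/2\leq|F_v(\Lambda^s)|\leq3T/2$, and a hit requires $T\in[2\delta/3,4]$. Since $\Lambda>6/\delta$, each nonconstant term lies in this interval for at most one $s$.

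Therefore, if $v$ has more than $\Delta^2+2\Delta$ hits, the constant term dominates at one of them, and $|f_{e,v}|<|f_0|/4$ for all $e\ni v$. By~\eqref{eq:edge}, such vertices form an independent set. The number of hits is thus at most $S\delta|V|/2+(\Delta^2+2\Delta)|V|\leq\delta N$, which gives (b).
\end{proof}

\begin{remark}
Intercepts do not make the problem tractable. Take $\delta\leq 1/2$ and replace each point $(\g x,1)$ by the points $(k\g x,k)$, $k\in[m]$, which preserves (a). An affine mode $\g w^T\g x+b$ that fits two of these copies within $1/4$ satisfies $|\g w^T\g x-1|\leq1/2$. In case (b), it therefore fits at most a fraction $\delta+1/m$ of the data within $1/4$.
\end{remark}

\section{Polynomial time complexity wrt. $d$}
\label{sec:poly}

We now consider Problem~\ref{pb:pred}. Fix a rational tolerance $\eta>0$ and let $N_\eta(W)=|\{i: r_i(W)>\eta\}|$ count the points that $W$ fails to fit. The following assumption only names the magnitude of the numbers involved. The algorithms do not need to know $R$.

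\begin{assumption}\label{ass:R}
The number $R\geq2$ is such that $\|\g x_i\|_\infty\leq R$, $|y_i|\leq R\eta$ and $\|\g w_j\|_\infty\leq R\eta$ for all $i$ and $j$.
\end{assumption}

\begin{theorem}\label{thm:main}
Given $n$, $d$, $\eta$ and a rational $\epsilon\in(0,1]$, there are a deterministic algorithm for Problem~\ref{pb:pred} and an explicit number
$$
 T=(d+1)^{\O(n^2\log n\,\log(2/\epsilon))}
$$
such that, for every data sequence and every $W$ satisfying Assumption~\ref{ass:R},
$$
 |\{i : e_i>(1+\epsilon)\eta\}|\ \leq\ T\,\big(\log R+N_\eta(W)\big).
$$
The algorithm changes its state only at steps with $e_i>(1+\epsilon)\eta$. Each step takes time polynomial in $T$, in the number of such steps so far and in the largest bit length of an input number.
\end{theorem}

In particular, along an infinite bounded trajectory of a switched ARX system with $|v_i|\leq\eta$, the error exceeds $(1+\epsilon)\eta$ at most $T\log R$ times, whatever the inputs, the switching and the noise.

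The proof has three parts. Proposition~\ref{prop:cuts} gives a procedure for learning from quadratic constraints. Theorem~\ref{thm:coarse} uses it to locate the output within $4n^2\eta$. A second copy of the procedure then refines this location.

\paragraph{Learning from quadratic constraints.}
The unknown $W$ will be encoded by a vector $\g p\in\R^D$. We never estimate $\g p$. Instead, we maintain a positive definite matrix $\g A$, initially the identity, whose inverse stands in for $\g p\g p^T$ up to scale. Progress is measured by $\det\g A$, as in ellipsoid and rescaling methods for learning halfspaces \cite{Maass94,Dunagan08}. For a nonzero matrix $\g\Phi=[\g\phi_0,\dots,\g\phi_n]\in\R^{D\times(n+1)}$, we write
$$
 s_k=\g\phi_k^T\g A^{-1}\g\phi_k,\qquad s=\sum_{k=0}^n s_k .
$$
Below, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. In each application we exhibit a $K\geq1$ such that, for all matrices $\g\Phi$ used in updates,
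\begin{equation}\label{eq:K}
 \|\g p\|\leq K\qquad\mbox{and}\qquad\|\g\Phi\|_F\leq K\|\g\Phi^T\g p\| .
\end{equation}

\begin{lemma}\label{lem:update}
Let $\g\Gamma$ be symmetric with $\|\g\Gamma\|\leq1$, let $\sigma\geq s$ and $0<\gamma\leq1/2$, and set
\begin{equation}\label{eq:update}
 \g A^+=\g A+\frac{\gamma}{\sigma}\,\g\Phi\g\Gamma\g\Phi^T .
\end{equation}
Under~\eqref{eq:K}, we have
\begin{enumerate}
\item[(i)] $(1-\gamma)\g A\preceq\g A^+\preceq(1+\gamma)\g A$;
\item[(ii)] $\log\det\g A^+\geq\log\det\g A+\frac{\gamma}{\sigma}\tr(\g\Gamma\g\Phi^T\g A^{-1}\g\Phi)-\gamma^2$;
\item[(iii)] $\tr\g A^+\leq\tr\g A+K^2\,\g p^T\g A\g p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\g B=\g A^{-1/2}\g\Phi$ and $\g G=\g B\g\Gamma\g B^T/\sigma$. Then $\|\g B\|_F^2=s$, so $\|\g G\|_F\leq1$, and $\g A^+=\g A^{1/2}(\g I+\gamma\g G)\g A^{1/2}$. This gives (i). Applying $\log(1+u)\geq u-u^2$, valid for $|u|\leq1/2$, to the eigenvalues of $\gamma\g G$ gives (ii). The Cauchy--Schwarz inequality gives $(\g\phi_k^T\g p)^2\leq s_k\,\g p^T\g A\g p$. Hence $\tr(\g\Phi\g\Gamma\g\Phi^T)\leq\|\g\Phi\|_F^2\leq K^2s\,\g p^T\g A\g p$, and (iii) follows.
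\end{proof}

We always choose $\sigma$ to be a power of two within a known factor of $s$, which keeps exact arithmetic polynomial. Indeed, after $M$ updates the eigenvalues of $\g A$ lie in $[2^{-M},2^M]$ by (i), so the exponent of $\sigma$ is polynomial in $M$ and in the bit length of $\g\Phi$. Thus $\g A$ is a sum of $M+1$ rational matrices of polynomial bit length.

Fix $\theta\in(0,1/2]$ and let $\g e_0,\dots,\g e_n$ be the canonical basis of $\R^{n+1}$. When $s_k\geq2\theta s$, the \emph{cut} $(\g\Phi,k)$ is the update~\eqref{eq:update} with
$$
 \g\Gamma=\g e_k\g e_k^T-\theta\g I,\qquad\gamma=\theta/4,\qquad \sigma\mbox{ the power of two in }[s,2s).
$$
The cut is \emph{valid} if $(\g\phi_k^T\g p)^2\leq\theta\|\g\Phi^T\g p\|^2$.

\begin{proposition}\label{prop:cuts}
Suppose that $M$ cuts satisfying~\eqref{eq:K} are applied in turn, starting from $\g A=\g I$, and that at most $M_0$ of them are not valid. Then
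$$
 M\leq\frac{32D}{\theta^2}\log\frac{32K^4}{\theta^2}+\frac{8D}{\theta}M_0 .
$$
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:update}(ii), each cut increases $\log\det\g A$ by at least $\gamma(s_k-\theta s)/\sigma-\gamma^2\geq\theta^2/16$. A valid cut does not increase $\g p^T\g A\g p$, and any other cut multiplies it by at most $1+\theta/4$. So $\g p^T\g A\g p\leq K^2e^{\theta M_0/4}$ throughout, and by (iii) the final matrix has trace at most $D+MK^4e^{\theta M_0/4}$. Since $\det\g A\leq(\tr\g A/D)^D$,
$$
 \frac{\theta^2M}{16}\leq D\log\Big(1+\frac MD\Big)+4D\log K+\frac{D\theta M_0}{4}.
$$
To conclude, use $\log(1+u)\leq cu+\log(1/c)$, valid for $u\geq0$ and $0<c\leq1$, with $c=\theta^2/32$.
\end{proof}

\paragraph{A first approximation.}
The next result already works in the dimension of the noiseless algebraic method.

\begin{theorem}\label{thm:coarse}
Let $D=\binom{d+n}{n}$. There is a deterministic algorithm for Problem~\ref{pb:pred} such that, for every data sequence and every $W$ satisfying Assumption~\ref{ass:R},
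$$
 |\{i:e_i>4n^2\eta\}|=\O\big(D\,(n\log(dR)+N_\eta(W))\big).
$$
It changes its state only at these steps. Each step takes time polynomial in $D$, in the number of such steps so far and in the largest bit length of an input number.
\end{theorem}

Fix $\g x$. Let $\g\phi_0(y)\in\R^D$ list the monomials of degree $n$ in $(\g x,y)$, and set
\begin{equation}\label{eq:taylor}
 \g\phi_k(y)=\frac{1}{k!}\frac{d^k}{dy^k}\g\phi_0(y),\qquad\g\Phi(y)=[\g\phi_0(y),\dots,\g\phi_n(y)] .
\end{equation}
The associated $s_k(y)$ and $s(y)$ are polynomials in $y$. Although $\g A^{-1}$ has full rank, the outputs that it regards as plausible form only $n$ short intervals.

\begin{lemma}\label{lem:intervals}
For every positive definite $\g A$ and $0<\tau\leq1/3$, the set $Y_\tau=\{y\in\R:s_0(y)\leq\tau s(y)\}$ is a union of at most $n$ closed intervals, each of length at most $2n^2(3\tau)^{1/(2n)}$.
\end{lemma}
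\begin{proof}
The polynomial $s_0$ has degree $2n$ and a positive leading coefficient, and the other $s_k$ have smaller degree. So $s_0-\tau s$ has degree $2n$ and is positive at infinity. Each connected component of $Y_\tau$ contains at least two of its roots, counted with multiplicity, so there are at most $n$ components.

Consider a component $J$ of length $\lambda>0$ and let $\rho=2n^2/\lambda$. Markov's inequality \cite{Borwein95} states that $\max_J|f'|\leq\rho\max_J|f|$ for real polynomials $f$ of degree at most $n$. It extends to vector-valued polynomials by projection on unit vectors. Apply it repeatedly to $\g A^{-1/2}\g\phi_0(y)$. At a point $y$ maximizing $s_0$ on $J$, we get $s_k(y)\leq\rho^{2k}s_0(y)/(k!)^2$. Since $s_0(y)>0$ and $\sum_{k\geq0}1/(k!)^2<3$,
$$
 s_0(y)\leq\tau s(y)<3\tau\max(1,\rho^{2n})\,s_0(y).
$$
As $3\tau\leq1$, this forces $3\tau\rho^{2n}>1$, which gives the bound on $\lambda$.
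\end{proof}

The midpoints of these intervals can be approximated to any precision in polynomial time by real root isolation \cite{BPR06}. If $Y_\tau$ is empty, we use the list $\{0\}$ in place of the midpoints.

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
Rescale the outputs and $W$ so that $\eta=1/3$. Given $\g x_i$, the algorithm outputs the midpoints of the intervals of $Y_{1/3}$ to precision $1$. Every point of $Y_{1/3}$ is then within $n^2+1\leq4n^2\eta$ of the list. If $e_i>4n^2\eta$, we thus have $s_0(y_i)>s(y_i)/3$, and the algorithm applies the cut $(\g\Phi(y_i),0)$ with $\theta=1/6$.

Let $\g p$ be the coefficient vector of the polynomial~\eqref{eq:P}. The entries $c_k=\g\phi_k(y_i)^T\g p$ of $\g c=\g\Phi(y_i)^T\g p$ are the Taylor coefficients of $P(\g x_i,\cdot)$ at $y_i$. If $r_i(W)\leq1/3$, then $\sum_kc_ku^k=0$ for some $|u|\leq1/3$. The Cauchy--Schwarz inequality yields $c_0^2\leq\frac18\sum_{k\geq1}c_k^2$, that is,
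\begin{equation}\label{eq:root}
 c_0^2\leq\|\g c\|^2/9 .
\end{equation}
So at most $N_\eta(W)$ cuts are not valid. Moreover, $c_n=1$, $\|\g p\|\leq(1+dR)^n$, and the absolute values of the entries of $\g\Phi(y_i)$ sum to at most $D(R+1)^n$. Hence~\eqref{eq:K} holds with
\begin{equation}\label{eq:K1}
 K=(d+1)^n(R+1)^n,
\end{equation}
and Proposition~\ref{prop:cuts} gives the result.
\end{proof}

\paragraph{From $4n^2$ to $1+\epsilon$.}
We now rescale so that $\eta=1$, and set
$$
 \alpha=1+\frac\epsilon4,\qquad\beta=1+\frac{3\epsilon}4,\qquad\theta=\frac1{2n+2}.
$$
Among $n+1$ candidate outputs at mutual distances greater than $2\beta$, at least one is far from all $n$ modes. We will learn to name such a candidate, and discard candidates until $n$ intervals cover the rest. Sets of $n+1$ labels play a similar role in the combinatorial theory of list learning \cite{Moran23}.

To turn this pigeonhole argument into quadratic constraints, we need a low-degree test of closeness that is accurate on the whole real line. We use Newman's rational approximation \cite{Newman64} and clear denominators as in \cite{BRS95,KOS04}. Let $m=\lceil\log_2(6/\epsilon)\rceil$, $h=\lceil\log_9(2n+2)\rceil$, $\mu=\alpha\beta$, and
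$$
 U_\pm(u)=\prod_{k=0}^{m-1}\Big(2^{-k}(u^2+\mu)\pm(u^2-\mu)\Big),\qquad
 Q=U_+^{2h}+U_-^{2h},\qquad g=\frac{U_+^{2h}}{Q}.
$$

\begin{lemma}\label{lem:newman}
For all $u\in\R$, we have $Q(u)\geq\big(2^{-m}(u^2+\mu)\big)^{2mh}$ and $0\leq g(u)\leq1$. Moreover, $g(u)\leq\theta$ if $|u|\leq\alpha$, and $g(u)\geq1-\theta$ if $|u|\geq\beta$.
\end{lemma}
\begin{proof}
With $z=(u^2-\mu)/(u^2+\mu)\in[-1,1]$, we have $U_\pm=(u^2+\mu)^m\prod_k(2^{-k}\pm z)$. For one of the two signs, all the factors $2^{-k}\pm z$ are at least $2^{-m}$. This gives the bound on $Q$, and hence $0\leq g\leq1$.

If $|u|\geq\beta$, then $z\geq(\beta-\alpha)/(\beta+\alpha)\geq\epsilon/6\geq2^{-m}$. All the ratios $|2^{-k}-z|/(2^{-k}+z)$ are at most $1$, and one with $2^{-k-1}\leq z\leq2^{-k}$ is at most $1/3$. So $|U_-|\leq|U_+|/3$ and $1-g\leq9^{-h}\leq\theta$. If $|u|\leq\alpha$, then $z\leq-2^{-m}$, and the same argument applies with $U_+$ and $U_-$ exchanged.
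\end{proof}

Given $\g x$ and rational numbers $t_0,\dots,t_n$, define
$$
 \Pi(W)=\prod_{j=1}^n\prod_{l=0}^nQ(\g w_j^T\g x-t_l),\qquad
 f_k(W)=\Pi(W)\prod_{j=1}^ng(\g w_j^T\g x-t_k),\quad k=0,\dots,n.
$$
Each $f_k$ is a polynomial in $W$, of degree at most $\Delta=4mh(n+1)$ in each $\g w_j$. Let $\g p$ now list the values at $W$ of all the monomials with these degree bounds. Its dimension is
$$
 D'=\binom{d+\Delta}{\Delta}^n\leq(d+1)^{n\Delta}.
$$
We can write $f_k(W)=\g\phi_k^T\g p$, where the matrix of coefficients $\g\Phi(\g x,\g t)=[\g\phi_0,\dots,\g\phi_n]$ is computable from $\g x$ and $\g t=(t_0,\dots,t_n)$ alone.

\begin{proposition}\label{prop:pigeon}
Let $\|\g x\|_\infty\leq R$ and $\|\g w_j\|_\infty\leq R$ for all $j$. Let $t_0,\dots,t_n$ be at mutual distances greater than $2\beta$, and let $\g\Phi=\g\Phi(\g x,\g t)$.
\begin{enumerate}
\item[(i)] If $|\g w_j^T\g x-t_k|\leq\alpha$ for some $j$, then $(\g\phi_k^T\g p)^2\leq\theta\|\g\Phi^T\g p\|^2$.
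\item[(ii)] The matrix $\g\Phi$ is nonzero, and~\eqref{eq:K} holds for some $K$ independent of $\g x$ and $\g t$, with $\log K=\O(n\Delta\log(dR/\epsilon))$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each of the $n$ numbers $\g w_j^T\g x$ is within $\beta$ of at most one $t_l$. So some $t_l$ is farther than $\beta$ from all of them, and Lemma~\ref{lem:newman} gives
\begin{equation}\label{eq:pigeon}
 \|\g\Phi^T\g p\|\geq f_l(W)\geq(1-\theta)^n\,\Pi(W)\geq\Pi(W)/2>0 .
\end{equation}
Under the hypothesis of (i), we have $0\leq f_k(W)\leq\theta\,\Pi(W)$. Hence $f_k(W)^2\leq4\theta^2\|\g\Phi^T\g p\|^2$, and (i) follows from $4\theta\leq1$.

For (ii), measure a polynomial in $W$ by the sum of the absolute values of its coefficients, which is a submultiplicative norm. Let $u$ be the value of $\g w_j^T\g x-t_l$ at the given $W$, and let $\lambda$ be its norm as a polynomial. Then $\lambda\leq dR+|t_l|\leq|u|+2dR^2$, and since $\mu\geq1$,
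$$
 \lambda^2+\mu\leq9d^2R^4(u^2+\mu).
$$
After substituting $\g w_j^T\g x-t_l$, each factor of $U_\pm$ has norm at most $2(\lambda^2+\mu)$. By the lower bound on $Q$ in Lemma~\ref{lem:newman}, both $U_+^{2h}$ and $Q$ then have norm at most $C\,Q(u)$, where $C=2(18\cdot2^md^2R^4)^{2mh}$. The polynomial $f_k$ is a product of $n(n+1)$ such polynomials, one for each pair $(j,l)$. Thus $\|\g\phi_k\|\leq C^{n(n+1)}\Pi(W)$. In view of~\eqref{eq:pigeon} and of $\|\g p\|\leq(1+dR)^{n\Delta}\leq C^{n(n+1)}$, we can take $K=2(n+1)C^{n(n+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm keeps the state of the algorithm of Theorem~\ref{thm:coarse}, together with a second matrix $\g A$ of order $D'$, initially the identity. Given $\g x_i$, it proceeds as follows.
\begin{enumerate}
\item Compute the list $L'$ of Theorem~\ref{thm:coarse}. Let $G$ be the set of integer multiples of $\epsilon/2$ within distance $4n^2+1$ of $L'$.
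\item Let $t_0=\min G$ and, as long as it is defined, $t_{l+1}=\min\{t\in G:t>t_l+2\beta\}$.
\item If $t_n$ is defined, compute $\g\Phi=\g\Phi(\g x_i,(t_0,\dots,t_n))$ and the first index $k$ maximizing $s_k$. Delete $t_k$ from $G$, record $(\g\Phi,k)$ as the reason for this deletion, and return to Step~2.
\item Otherwise, output $L_i=\{t_l+\beta\}_l$. This list has at most $n$ elements, and all the remaining points of $G$ are within $\beta$ of it.
\end{enumerate}
The matrix $\g A$ does not change during these steps. Initially $|G|=\O(n^3/\epsilon)$, which bounds the number of iterations.

Suppose that $e_i>1+\epsilon$. If $\dist(y_i,L')>4n^2$, we update the algorithm of Theorem~\ref{thm:coarse}. That theorem, applied to the subsequence of these steps, bounds their number.

Otherwise, let $t$ be a multiple of $\epsilon/2$ with $|t-y_i|\leq\epsilon/4$. It belonged to $G$ after Step~1. It was later deleted, since otherwise $e_i\leq\beta+\epsilon/4=1+\epsilon$. The reason $(\g\Phi,k)$ recorded for $t=t_k$ satisfies $s_k\geq s/(n+1)=2\theta s$, and we apply it as a cut to $\g A$. If $r_i(W)\leq1$, then $|\g w_j^T\g x_i-t_k|\leq\alpha$ for some $j$, and the cut is valid by Proposition~\ref{prop:pigeon}(i). By Propositions~\ref{prop:cuts} and~\ref{prop:pigeon}(ii), the number of steps of this second type is
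$$
 \O\big(n^3\Delta D'\log(dR/\epsilon)+nD'N_\eta(W)\big).
$$
Since $n\Delta=\O(n^2\log n\log(2/\epsilon))$, the sum of the two counts has the claimed form.

For the running time, note that $L'$ is computed without reference to the second matrix. The points of $G$, and hence the matrices $\g\Phi(\g x_i,\g t)$, therefore have polynomial bit length, and the observation following Lemma~\ref{lem:update} applies to both matrices.
\end{proof}

For a given data set, Theorem~\ref{thm:main} yields an approximation scheme in the usual sense. The predictor must be small, since a table of the data would fit them trivially.

\begin{corollary}\label{cor:batch}
Fix $n$ and $\epsilon$. Given $N$ data points with integer entries of absolute value at most $B\geq2$, let $\eta^*=\min_W\max_ir_i(W)$. In time $N\cdot\mathrm{poly}(d,\log B,\log N)$, one can compute a map $L$ from $\QR^d$ to lists of at most $n$ numbers such that
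$$
 \max_{i\in[N]}\dist(y_i,L(\g x_i))\leq(1+\epsilon)\,\eta^* .
$$
The map can be evaluated in polynomial time and is described by $\mathrm{poly}(d,\log B)$ bits, independently of $N$.
\end{corollary}
\begin{proof}
First solve the linear system expressing that a form of degree $n$ in $(\g x,y)$, in which $y^n$ has coefficient $1$, vanishes on the data. If it has a solution, take a basic one and let $L(\g x)$ be the set of its rational roots in $y$. The error is then zero. If it has none, then $\eta^*>0$ by~\eqref{eq:P}.

Given an optimal classification, each mode can be taken to minimize its own maximal error, which is a linear program. By Cramer's rule, with $B_0=(d+1)!\,B^{d+1}$, some optimal $W$ has entries bounded by $B_0$, and $1/B_0\leq\eta^*\leq B$. So Assumption~\ref{ass:R} holds with $R=B_0^2$ whenever $\eta\geq1/B_0$.

For $\eta=(1+\epsilon/3)^k/B_0$, $k=0,1,\dots$, run the algorithm of Theorem~\ref{thm:main} afresh with accuracy $\epsilon/3$, cycling through the data. Stop at the first pass without a change of state, and move to the next $k$ if the state has changed more than $T\log R$ times. We stop at the latest at the first $\eta\geq\eta^*$, so the final error is at most $(1+\epsilon/3)^2\eta^*\leq(1+\epsilon)\eta^*$. The final state is determined by $k$ and by the sequence of at most $T\log R$ points at which it changed.
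\end{proof}

By the standard counting argument \cite{Blumer87}, if the data are independent and identically distributed, then with high probability the error of $L$ exceeds $(1+\epsilon)\eta^*$ only on a fraction $\mathrm{poly}(d,\log B)/N$ of new points.

The next three remarks give evidence that the restrictions in Theorem~\ref{thm:main} are needed. The first relates one of them to another learning problem, and the other two are conditional on hardness assumptions.

\begin{remark}[Dependence on $\epsilon$]
Let $\g x\in\{0,1\}^{d-1}\times\{1\}$, and let $\g h_1,\g h_2$ be integer vectors with $\|\g h_j\|_1\leq B$ and $\g h_j^T\g x\neq0$ for all $\g x$. Call $\g x$ positive if $\g h_1^T\g x>0$ and $\g h_2^T\g x>0$, and negative otherwise. Take $\eta=1$, $\epsilon=1/(3B)$ and the two modes $1+\g h_1^T\g x/B$ and $-1-\g h_2^T\g x/B$. The output $0$ is within $\eta$ of a mode when $\g x$ is negative, and both outputs $\pm(2+1/B)$ are when $\g x$ is positive. No list of two numbers is within $1+\epsilon$ of all three.

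Classify $\g x$ as negative when the list is within $1+\epsilon$ of $0$. After a misclassification, we know an admissible output that the list misses, and we feed it to the predictor. So time and error bounds polynomial in $d$ and $1/\epsilon$, for $n=2$, would learn intersections of two halfspaces with polynomial weights in polynomial time. The best bound that we know of for that problem is $d^{\O(\log B)}$ \cite{KOS04}, which Theorem~\ref{thm:main} recovers.
\end{remark}

\begin{remark}[Dependence on $n$]
Consider samples $b=\g a^T\g s+e \bmod q$ of the learning with errors problem, with a secret $\g s\in\{0,1\}^m$, $\g a\in\{0,\dots,q-1\}^m$ and integer errors $|e|\leq E<q$. They satisfy $b=\g a^T\g s+e-jq$ for some $j\in\{-1,\dots,m\}$, so they are noiseless data for $n=(2E+1)(m+2)$ modes in dimension $m+1$. If $q\geq4n$ and $b$ is instead uniform, a list of $n$ numbers comes within $1/3$ of $b$ with probability at most $1/4$. Bounds polynomial in both $n$ and $d$ would therefore distinguish the two cases, which is believed to be hard for polynomial $q$ and $E$ \cite{BLPRS13}.
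\end{remark}

\begin{remark}[Average loss on arbitrary data]\label{rem:avg}
We adapt an argument of Daniely \cite{Daniely16}. A noisy XOR example consists of $k$ random indexes into a random secret in $\{-1,1\}^m$, together with the product $b$ of the $k$ signs, flipped with probability $\nu$. Assume that, for some $c>0$, all $\nu\in(0,1/2)$ and all large $k$, no polynomial-time algorithm predicts a new label with probability $2/3$ from $m^{ck}$ examples.

With probability at least $1-\nu$, the sum of the $k$ signs is $\O(\sqrt{k\log(1/\nu)})$ in absolute value. On this range, interpolation expresses their product as a polynomial in their sum. It can thus be written $\g w^T\g x$, where $\g x$ lists monomials in the multiplicities of the indexes and $d=m^{\O(\sqrt{k\log(1/\nu)})}$. Let $y$ be $0$ or $b$ with equal probabilities. The two modes $(\g 0,\g w)$ have expected loss at most $\nu\ell(1)$. On the other hand, if a list of two numbers has expected loss at most $\ell(1/2)/6$, then its element of larger magnitude has the sign of $b$ with probability at least $2/3$.

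Choose $\nu$ small and then $k$ large. Under the assumption, for no constant $C$ can two predictions reach $C$ times the optimal average loss, plus an arbitrarily small constant, in time polynomial in $d$.
\end{remark}

\section{Prediction below the noise level}
\label{sec:random}

Remark~\ref{rem:avg} concerns arbitrary data. When the data follow the model with random noise, we can do better than Theorem~\ref{thm:main} and predict the noise-free output. The regressors and the modes may still be chosen by an adversary who sees the whole past.

\begin{assumption}\label{ass:noise}
We have $y_i=\g w_{q_i}^T\g x_i+v_i$ for a fixed $W$. For some filtration $(\F_i)$, the pair $(\g x_i,q_i)$ is $\F_{i-1}$-measurable and $v_i$ is $\F_i$-measurable, with $|v_i|\leq\eta$. The moments $\mu_k=\E[v_i^k\mid\F_{i-1}]$, $k\leq2n$, are known rational constants.
\end{assumption}

\begin{theorem}\label{thm:random}
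Let $D=\binom{d+n}{n}$. Given a horizon $N$ and a rational $\epsilon\in(0,1]$, there is a deterministic algorithm for Problem~\ref{pb:pred}, running in time polynomial in $D$, $N$ and the bit length of the input, such that under Assumptions~\ref{ass:R}--\ref{ass:noise},
$$
 \E\,\big|\{i\in[N]:\dist(\g w_{q_i}^T\g x_i,L_i)>\epsilon\eta\}\big|\ \leq\ n^{\O(n)}\,\epsilon^{-2n}\sqrt{DN}\,\log(NdR).
$$
\end{theorem}

Thus $e_i\leq|v_i|+\epsilon\eta$ at all but a vanishing fraction of the steps. For comparison, estimating a mixture of $n$ Gaussians of known variance on the line to Wasserstein accuracy $\epsilon$ takes on the order of $\epsilon^{-(4n-2)}$ samples \cite{Wu20}, against $\epsilon^{-4n}$ up to logarithms here.

We correct the bias of the monomials with the moments of the noise, as in \cite{Hojjatinia20,Gonzalez25}. The new difficulty is that the normalization $\sigma$ in~\eqref{eq:update} depends on $y_i$, which would bring the bias back. We make $\sigma$ locally constant near the current predictions, and let a cut dominate the bias elsewhere.

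\begin{proof}
Rescale so that $\eta=1/3$, and take $\g\Phi(y)$, $\g p$ and $K$ as in the proof of Theorem~\ref{thm:coarse}. We can assume that $N\geq4D$, since the bound is trivial otherwise.

\emph{Bias correction.} Define $\kappa_0=1$ and $\kappa_1,\dots,\kappa_{2n}$ by $\sum_{k=0}^l\binom lk\kappa_k\mu_{l-k}=0$ for $l\in[2n]$. By induction, $|\kappa_l|\leq l!$, because $\sum_{k\geq1}3^{-k}/k!<1$. Hence the matrix $\g H=(\kappa_{k+l})_{0\leq k,l\leq n}$ has norm at most $H_0=(n+1)(2n)!$.

The linear functional $u^k\mapsto\kappa_k$ sends $\E[(v_i+u)^l\mid\F_{i-1}]$ to $0$ for all $l\in[2n]$. Writing $y_i^0=\g w_{q_i}^T\g x_i$, it therefore sends $\E[F(y_i+u)\mid\F_{i-1}]$ to $F(y_i^0)$ for every polynomial $F$ of degree at most $2n$. With $F=\g\phi_0\g\phi_0^T$ and $\g\phi_0(y+u)=\sum_ku^k\g\phi_k(y)$, this reads
\begin{equation}\label{eq:unbiased}
 \E\big[\g\Phi(y_i)\g H\g\Phi(y_i)^T\mid\F_{i-1}\big]=\g\phi_0(y_i^0)\g\phi_0(y_i^0)^T .
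\end{equation}

\emph{Normalization.} Given $\g x_i$ and the current $\g A$, compute a list $L'$ of at most $n$ numbers such that all points of $Y_{1/3}$ are within $n^2+1$ of $L'$. Let $Z=\{y:\dist(y,L')\leq n^2+2\}$. Its components have length at most $\lambda=2n(n^2+2)$. Let $\bar y$ be the left endpoint of the component containing $y$ if $y\in Z$, and $\bar y=y$ otherwise.

Taylor's formula gives $\g\phi_k(y+u)=\sum_{l\geq k}\binom lku^{l-k}\g\phi_l(y)$. Over all $k$ and $l$, the absolute values of these coefficients sum to at most $(2+2|u|)^n$, so $s(y+u)\leq(2+2|u|)^{2n}s(y)$. Set $\Lambda=(2+2\lambda)^{2n}$ and let $\sigma(y)$ be the power of two in $[\Lambda s(\bar y),2\Lambda s(\bar y))$. Then $\sigma$ is constant on each component of $Z$, and
\begin{equation}\label{eq:sigma}
 s(y)\leq\sigma(y)\leq2\Lambda^2s(y).
\end{equation}

\emph{Algorithm.} Let $\tau=\frac13\big(\epsilon/(6n^2)\big)^{2n}$. The algorithm outputs the midpoints of the intervals of $Y_\tau$ to precision $\epsilon/6$. By Lemma~\ref{lem:intervals}, all points of $Y_\tau$ are within $\epsilon/3=\epsilon\eta$ of $L_i$. At every step, it then applies~\eqref{eq:update} with $\g\Phi=\g\Phi(y_i)$, $\sigma=\sigma(y_i)$, the power of two $\gamma\in(\frac12\sqrt{D/N},\sqrt{D/N}]$, and
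$$
 \g\Gamma=\frac{\g H}{18H_0}+\I{\dist(y_i,L')>n^2+1}\,\g C,\qquad\g C=\g e_0\g e_0^T-\frac16\g I .
$$
Note that $\|\g\Gamma\|\leq1/18+5/6<1$.

\emph{Analysis.} Let $\g c=\g\Phi^T\g p$, $\pi_i=s_0(y_i^0)/s(y_i^0)\in[0,1]$ and $\Lambda'=36H_0\Lambda^2=n^{\O(n)}$. We claim that
\begin{equation}\label{eq:drift}
 \E\Big[\frac{\g c^T\g\Gamma\g c}{\sigma}\,\Big|\,\F_{i-1}\Big]\leq0,\qquad
 \E\Big[\frac{\tr(\g\Gamma\g\Phi^T\g A^{-1}\g\Phi)}{\sigma}\,\Big|\,\F_{i-1}\Big]\geq\frac{\pi_i}{\Lambda'} .
\end{equation}
By~\eqref{eq:root}, we always have $\g c^T\g C\g c\leq-\|\g c\|^2/18$. When the indicator equals $1$, we have $y_i\notin Y_{1/3}$ and thus $\tr(\g C\g\Phi^T\g A^{-1}\g\Phi)\geq s(y_i)/6$. So the term in $\g C$ can only help in both inequalities. We distinguish two $\F_{i-1}$-measurable cases.

If $\dist(y_i^0,L')\leq n^2+3/2$, then $y_i$ lies in the same component of $Z$ as $y_i^0$, so $\sigma=\sigma(y_i^0)$ does not depend on $v_i$. By~\eqref{eq:unbiased}, the term in $\g H$ contributes $P(\g x_i,y_i^0)^2/(18H_0\sigma)=0$ to the first expectation and $s_0(y_i^0)/(18H_0\sigma)$ to the second. The latter is at least $\pi_i/\Lambda'$ by~\eqref{eq:sigma}.

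If $\dist(y_i^0,L')>n^2+3/2$, then the indicator equals $1$ for every value of $v_i$. Since $\|\g H\|/(18H_0)\leq1/18$, we get $\g c^T\g\Gamma\g c\leq0$, and the trace is at least $s(y_i)/6-s(y_i)/18\geq\sigma/(18\Lambda^2)$. This proves~\eqref{eq:drift}.

The first inequality in~\eqref{eq:drift} gives $\E[\g p^T\g A\g p]\leq K^2$ at every step. By Lemma~\ref{lem:update}(iii), the final matrix $\g A_N$ satisfies $\E\tr\g A_N\leq D+NK^4$. The second inequality, Lemma~\ref{lem:update}(ii) and Jensen's inequality then give
$$
 \frac{\gamma}{\Lambda'}\sum_{i=1}^N\E\pi_i-\gamma^2N\ \leq\ \E\log\det\g A_N\ \leq\ D\log(1+NK^4).
$$
Hence $\sum_i\E\pi_i\leq\Lambda'\sqrt{DN}\,\big(1+2\log(1+NK^4)\big)$. Finally, $\dist(y_i^0,L_i)>\epsilon\eta$ implies $y_i^0\notin Y_\tau$, that is, $\pi_i>\tau$. Dividing by $\tau$ and using~\eqref{eq:K1} completes the proof.
\end{proof}

\begin{remark}
Some knowledge of the noise is necessary. Let $d=1$ and $x_i=1$, with uniformly random modes and noise signs. The modes $\{1,2\}$ with noise $\pm1$ and the modes $\{1/2,5/2\}$ with noise $\pm1/2$ both produce outputs uniform on $\{0,1,2,3\}$.
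\end{remark}

\section{Conclusions}
\label{sec:discuss}

For a fixed number of modes and a bounded-error criterion, the difficulty of switching regression in high dimension lies in producing the parameter vectors. Doing so is NP-hard at any nontrivial accuracy, whereas predicting as well as the best such vectors, up to a factor $1+\epsilon$, takes polynomial time on arbitrary data. The exponent in Theorem~\ref{thm:main} is too large for practical use, but Theorems~\ref{thm:coarse} and~\ref{thm:random} only need low-rank updates of a matrix of the size already used by the algebraic method. We leave open whether the exponent for the factor $1+\epsilon$ can be made nearly linear in $n$, and whether a similar scheme exists when the output also has a large dimension.

\begin{thebibliography}{99}
\small

\bibitem{Amaldi02} E.~Amaldi and M.~Mattavelli. The MIN PFS problem and piecewise linear model estimation. \emph{Discrete Applied Mathematics}, 118, 2002.

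\bibitem{BPR06} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{BRS95} R.~Beigel, N.~Reingold, and D.~Spielman. PP is closed under intersection. \emph{Journal of Computer and System Sciences}, 50(2), 1995.

\bibitem{Bemporad05} A.~Bemporad, A.~Garulli, S.~Paoletti, and A.~Vicino. A bounded-error approach to piecewise affine system identification. \emph{IEEE Transactions on Automatic Control}, 50(10), 2005.

\bibitem{Berger22} G.~Berger, M.~Narasimhamurthy, K.~Watanabe, M.~Lahijanian, and S.~Sankaranarayanan. An algorithm for learning switched linear dynamics from data. In \emph{NeurIPS}, 2022.

\bibitem{Blumer87} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Occam's razor. \emph{Information Processing Letters}, 24(6), 1987.

\bibitem{Borwein95} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

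\bibitem{BLPRS13} Z.~Brakerski, A.~Langlois, C.~Peikert, O.~Regev, and D.~Stehl\'e. Classical hardness of learning with errors. In \emph{STOC}, 2013.

\bibitem{Chen20} S.~Chen, J.~Li, and Z.~Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. In \emph{STOC}, 2020.

\bibitem{Daniely16} A.~Daniely. Complexity theoretic limitations on learning halfspaces. In \emph{STOC}, 2016.

\bibitem{DK20} I.~Diakonikolas and D.~M.~Kane. Small covers for near-zero sets of polynomials and learning latent variable models. In \emph{FOCS}, 2020.

\bibitem{Dunagan08} J.~Dunagan and S.~Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Mathematical Programming}, 114, 2008.

\bibitem{Edwards05} M.~Edwards and K.~Varadarajan. No coreset, no cry: II. In \emph{FSTTCS}, 2005.

\bibitem{Ghosh22} A.~Ghosh, A.~Mazumdar, S.~Pal, and R.~Sen. On learning mixture of linear regressions in the non-realizable setting. arXiv:2205.13166, 2022.

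\bibitem{Gonzalez25} A.~Gonz\'alez-Sanz, G.~Mordant, \'A.~Samperio, and B.~Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976, 2025.

\bibitem{Hojjatinia20} S.~Hojjatinia, C.~M.~Lagoa, and F.~Dabbene. Identification of switched autoregressive exogenous systems from large noisy datasets. \emph{International Journal of Robust and Nonlinear Control}, 30, 2020.

\bibitem{Holmerin02} J.~Holmerin. Vertex cover on 4-regular hyper-graphs is hard to approximate within $2-\epsilon$. In \emph{STOC}, 2002.

\bibitem{Huang20} B.~Huang, Z.~Song, R.~Tao, J.~Yin, R.~Zhang, and D.~Zhuo. InstaHide's sample complexity when mixing two private images. arXiv:2011.11877, 2020.

\bibitem{KKK19} S.~Karmalkar, A.~Klivans, and P.~Kothari. List-decodable linear regression. In \emph{NeurIPS}, 2019.

\bibitem{KOS04} A.~Klivans, R.~O'Donnell, and R.~Servedio. Learning intersections and thresholds of halfspaces. \emph{Journal of Computer and System Sciences}, 68(4), 2004.

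\bibitem{Lauer16} F.~Lauer. On the complexity of switching linear regression. \emph{Automatica}, 74, 2016. arXiv:1510.06920.

\bibitem{Lauer18} F.~Lauer. Global optimization for low-dimensional switching linear regression and bounded-error estimation. \emph{Automatica}, 89, 2018.

\bibitem{MLR27} Learning mixtures of linear regressions in polynomial time. Preprint, arXiv:2612.50967.

\bibitem{Maass94} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, MIT Press, 1994.

\bibitem{Moran23} S.~Moran, O.~Sharon, I.~Tsubari, and S.~Yosebashvili. List online classification. In \emph{COLT}, 2023.

\bibitem{Newman64} D.~J.~Newman. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 11, 1964.

\bibitem{Ozay15} N.~Ozay, C.~Lagoa, and M.~Sznaier. Set membership identification of switched linear systems with known number of subsystems. \emph{Automatica}, 51, 2015.

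\bibitem{Pitt88} L.~Pitt and L.~G.~Valiant. Computational limitations on learning from examples. \emph{Journal of the ACM}, 35(4), 1988.

\bibitem{RY20} P.~Raghavendra and M.~Yau. List decodable learning via sum of squares. In \emph{SODA}, 2020.

\bibitem{Saket14} R.~Saket. Hardness of finding independent sets in 2-colorable hypergraphs and of satisfiable CSPs. arXiv:1312.2915, 2013.

\bibitem{Vidal03} R.~Vidal, S.~Soatto, Y.~Ma, and S.~Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. In \emph{IEEE Conference on Decision and Control}, 2003.

\bibitem{Wu20} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48(4), 2020.

\bibitem{Yi14} X.~Yi, C.~Caramanis, and S.~Sanghavi. Alternating minimization for mixed linear regression. In \emph{ICML}, 2014.

\end{thebibliography}

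\end{document}
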